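# On the generic calmness of a class of nonsmooth optimizations on Riemannian manifolds and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when generic data can replace the manifold strict Robinson constraint qualification (M-SRCQ) and second order sufficient condition (M-SOSC) in minimizing $f(x)+\theta(g(x)-b)$ over a manifold. The manifold, $f$ and $g$ are analytic and semialgebraic, $\theta$ is convex and piecewise linear-quadratic, and only $b$ is generic. We show that the KKT solution mapping is calm at every KKT point, for every such $\theta$ and almost every $b$, if and only if every Lagrangian $f+\langle y,g\rangle$ is a Morse–Bott function. This condition holds for quadratic maps, and for affine maps on the fixed rank manifold. It can fail on the circle, where an $\ell_1$ problem is degenerate for an open set of data. For robust matrix completion with any sampling pattern and almost every data matrix, robust isolated calmness therefore holds at every strict local minimizer. Moreover, runs of the Riemannian augmented Lagrangian method that converge to a KKT point, with large penalties and relative error control, do so at the rate $c/\rho$. In rank one with a connected pattern, every local minimizer is strict for almost every data matrix. In contrast, if the inliers are exact and outnumber the dimension of the manifold, then for almost all factors the M-SRCQ fails at the ground truth whenever it is stationary.

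## 1 Introduction

Nonsmooth optimization on manifolds is a standard way of fitting structured objects to corrupted data. In this paper, we consider

$$
\min\ F(x):=f(x)+\theta(g(x)-b)\quad\text{s.t. } x\in\mathcal M, \tag{1.1}
$$

where $\mathcal M$ is a semialgebraic, real-analytic submanifold of a Euclidean space with the induced metric. The maps $f:\mathcal M\to\mathbb R$ and $g:\mathcal M\to\mathbb Y$ are semialgebraic and real-analytic, and $\mathbb Y$ is a Euclidean space. The function $\theta:\mathbb Y\to(-\infty,\infty]$ is proper, closed, convex and piecewise linear-quadratic (PLQ), so polyhedral constraints are included. The vector $b$ is the data. We have two examples in mind.

**Example 1 (Robust matrix completion (RMC) [5]).** Let $Fr(m,n,r)$ be the manifold of $m\times n$ matrices of rank $r$, and let $P_\Omega:\mathbb R^{m\times n}\to\mathbb Y=\mathbb R^\Omega$ select the observed entries. The problem is

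$$
\min\ \|P_\Omega(X-A)\|_1\quad\text{s.t. } X\in Fr(m,n,r). \tag{1.2}
$$

**Example 2 (Quadratic data).** Let $\mathcal M=\mathbb R^d$ and let $f,g$ have degree at most two. This covers quadratically constrained quadratic programs, robust phase retrieval and factorized matrix sensing.

Bao, Ding and Zhou [1] extended the Euclidean characterization of robust isolated calmness [6] to manifolds. At a local minimizer, the Karush–Kuhn–Tucker (KKT) solution mapping has this property exactly when the M-SRCQ and the M-SOSC hold. Following [13], they deduced that the Riemannian augmented Lagrangian method (ALM) of [19] converges at the rate $c/\rho$, where $\rho$ is the penalty parameter. They verified both conditions for one $5\times5$ instance of (1.2). For random instances they observed linear convergence but did not verify the conditions, and they asked for weaker ones.

The constraint qualification can be dropped under second order sufficiency [9, 12], and on manifolds under its strong form [20]. These results still assume the second order condition. For fully observed, exactly low rank plus sparse data, sharp growth at the ground truth is proved in [10] under a random corruption model. That result does not concern noisy data or other local minimizers.

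It is natural to expect that both conditions hold for almost all data. The known genericity theorems [7, 18], however, vary $b$ *and* add a generic linear tilt to the objective. Varying the right-hand side alone gives constraint qualifications [4]. It is known to give second order information in special cases, such as convex problems, where $b$ tilts the dual (cf. [3]), and least squares distance to a submanifold. Problem (1.2) contains no tilt, and the slice of zero tilts may lie entirely in the exceptional set. This does happen, as a simple example shows:

$$
\min\ \tfrac12x_1^2+|x_1-b|\quad\text{s.t. } x_1^2+x_2^2=1. \tag{1.3}
$$

For every $b>1$ and $x=(\cos t,\sin t)$, the objective is $\frac12(1-\cos t)^2+b-\frac12$. The unique minimizer $t=0$ is an isolated stationary point and satisfies the M-SRCQ. The gradient is of order $t^3$, so calmness fails on an open set of data.

We identify exactly what separates (1.2) from (1.3). It is the condition

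$$
L(\cdot,y):=f+\langle y,g\rangle\ \text{ is a Morse–Bott function on }\mathcal M\text{ for every }y\in\mathbb Y. \tag{MB}
$$

Under (MB), for all $b$ outside a proper algebraic set, the KKT solution mapping is calm at *every* KKT point. Without (MB), calmness fails for some $\theta$ and every $b$. Both examples above satisfy (MB), with no assumption on the sampling pattern or the measurements. To our knowledge, this is the first such result for general nonconvex PLQ problems that needs no tilt. Under (MB) and for polyhedral $\theta$, it yields the M-SRCQ and the M-SOSC at every strict local minimizer that has a multiplier, for almost all $b$.

The proof differentiates a branch of KKT points with respect to $b$. Its main step is that the critical manifold of the Lagrangian is mapped by $g$ into the orthogonal complement of all possible variations of the multiplier. This adapts the classical argument for the linearity of Gauss fibers, which Gortler, Healy and Thurston [11] used for stress matrices.

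The paper is organized as follows. Section 2 collects definitions and standard facts. Section 3 characterizes generic calmness, and Section 4 derives the rate of the Riemannian ALM. Section 5 contains the applications, and Section 6 concludes.

## 2 Preliminaries and notations

A pair $(\bar x,\bar y)$ is a *KKT point* of (1.1) if $\operatorname{grad}_xL(\bar x,\bar y)=0$ and $\bar y\in\partial\theta(\bar z)$, where $\bar z=g(\bar x)-b$. We then call $\bar x$ stationary. Near a KKT point we work in the normal coordinate chart centered at $\bar x$, which is analytic, and use the following notations.

| Notations | Descriptions |
|---|---|
| $G$, $H$ | $g'(\bar x)$ and $\nabla^2_{xx}L(\bar x,\bar y)$ |
| $Q$ | the set $\partial\theta^*(\bar y)=\{z:\bar y\in\partial\theta(z)\}$ |
| $\mathcal K$ | the tangent cone to $Q$ at $\bar z$ |
| $\mathcal K_0$ | the lineality space of $\mathcal K$ |
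| $\mathcal C$ | the critical cone $\{\xi:G\xi\in\mathcal K\}$, for polyhedral $\theta$ |

As in [1], the KKT solution mapping is

$$
\mathcal S_{\rm KKT}(a,\beta)=\{(x,y):\ \nabla_xL(x,y)=a,\ \ y\in\partial\theta(g(x)-b-\beta)\}.
$$

**Definition 1.** The mapping $\mathcal S_{\rm KKT}$ is *calm* at $(\bar x,\bar y)$ if there is $\kappa$ such that

$$
\operatorname{dist}\big((x,y),\mathcal S_{\rm KKT}(0,0)\big)\le\kappa(\|a\|+\|\beta\|) \tag{2.1}
$$

for all small $(a,\beta)$ and all $(x,y)\in\mathcal S_{\rm KKT}(a,\beta)$ near $(\bar x,\bar y)$. It is *isolated calm* if, in addition, $(\bar x,\bar y)$ is an isolated KKT point. It is *robustly isolated calm* if, moreover, such a nearby $(x,y)$ exists for all small $(a,\beta)$.

Replacing the chart norms by Riemannian ones changes only $\kappa$. For polyhedral $\theta$, the M-SRCQ reads $\operatorname{range}G+\mathcal K=\mathbb Y$. It forces the multiplier to be unique [1, Section 3.1]. With a unique multiplier, the M-SOSC reads $\langle\xi,H\xi\rangle>0$ for all nonzero $\xi\in\mathcal C$.

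**Definition 2.** A smooth function is *Morse–Bott* if, near each critical point, its critical set is a submanifold whose dimension is the nullity of the Hessian at that point.

We use the following standard facts.

- The graph of $\partial\theta$ is a union of finitely many convex polyhedra $\Gamma_1,\dots,\Gamma_N$, and $Q$ is a polyhedron [17].
- There is $c$ such that $\operatorname{dist}(z,Q)\le c\|y-\bar y\|$ whenever $y\in\partial\theta(z)$ and $y$ is near $\bar y$ [15].
- A semialgebraic set has a finite partition into semialgebraic analytic manifolds, compatible with any given finite family of semialgebraic sets. The critical values of a smooth semialgebraic map into $\mathbb Y$ lie in a proper algebraic subset of $\mathbb Y$ [2].

## 3 The generic calmness of the KKT solution mapping

### 3.1 The exceptional set of data

Consider the semialgebraic set and the map

$$
\Sigma=\{(x,y,z):\ \operatorname{grad}_xL(x,y)=0,\ y\in\partial\theta(z)\},\qquad \pi(x,y,z)=g(x)-z .
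$$

The KKT points for the data $b$ correspond to $\pi^{-1}(b)$. Partition $\Sigma$ into finitely many semialgebraic analytic manifolds, called strata, with two properties:

- the nullity of the Hessian of $L(\cdot,y)$ at $x$ is constant on each stratum;
- for each $j$, each stratum is contained in or disjoint from $\{(z,y)\in\Gamma_j\}$.

The partition may also be taken compatible with finitely many further semialgebraic sets. Let $\mathcal E\subset\mathbb Y$ be a proper algebraic set containing the critical values of $\pi$ on all strata.

Fix $b\notin\mathcal E$ and a KKT point $(\bar x,\bar y)$. On the stratum through $(\bar x,\bar y,\bar z)$, the map $\pi$ is a submersion at that point. Hence it has a smooth local section

$$
b'\mapsto(x(b'),y(b'),z(b'))
$$

that lies in this stratum and passes through $(\bar x,\bar y,\bar z)$ at $b'=b$. Let $J_x,J_y,J_z$ be its derivatives at $b$. Differentiating $g(x)-z=b'$ and $\nabla_xL=0$ gives

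$$
GJ_x-J_z=\operatorname{id}_{\mathbb Y},\qquad HJ_x+G^*J_y=0. \tag{3.1}
$$

### 3.2 Two identities

The first identity comes from $\theta$.

**Lemma 1.** *For every $(z,y)\in\operatorname{gph}\partial\theta$ near $(\bar z,\bar y)$,*

$$
J_y^*(z-\bar z)=J_z^*(y-\bar y). \tag{3.2}
$$

*Moreover, $J_y$ is symmetric, and $J_y\delta=0$ implies $J_z\delta\in\mathcal K_0$.*

*Proof.* Let $(z_1,y_1)$ and $(z_2,y_2)$ lie in one polyhedron $\Gamma_j$. Integrating subgradients along the segment between them gives

$$
\theta(z_2)-\theta(z_1)=\tfrac12\langle y_1+y_2,z_2-z_1\rangle .
$$

If $(\bar z,\bar y)\in\Gamma_j$ too, then summing this formula around the triangle yields

$$
\langle z_1-\bar z,y_2-\bar y\rangle=\langle z_2-\bar z,y_1-\bar y\rangle. \tag{3.3}
$$

Since the polyhedra are closed, a point $(z,y)$ of the graph near $(\bar z,\bar y)$ lies in some $\Gamma_j$ that contains $(\bar z,\bar y)$. This $\Gamma_j$ contains every $(z(b'),y(b'))$, by the choice of the strata. Apply (3.3) to $(z,y)$ and $(z(b'),y(b'))$, and differentiate in $b'$. This proves (3.2).

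Differentiating (3.2) along the section shows that $J_y^*J_z$ is symmetric. By (3.1),

$$
J_y^*=J_y^*(GJ_x-J_z)=-J_x^*HJ_x-J_y^*J_z,
$$

so $J_y$ is symmetric.

Finally, let $J_y\delta=0$. The curve $t\mapsto(z(b+t\delta),y(b+t\delta))$ lies in a polyhedron $\Gamma_j$ for both signs of $t$, and its velocity at $t=0$ is $(J_z\delta,0)$. Hence $(\bar z+tJ_z\delta,\bar y)\in\Gamma_j$ for small $|t|$, which gives $J_z\delta\in\mathcal K_0$. ∎

For the second identity, write $x=(x_0,x_1)\in\ker H\times\operatorname{range}H$, with $\bar x=0$. By the implicit function theorem, the solutions of $\nabla_{x_1}L(x,y)=0$ near $(\bar x,\bar y)$ form an analytic graph $x_1=h(x_0,y)$. Here $x_0$ ranges over a small ball $B\subset\ker H$. Put

$$
\psi(x_0,y)=L(x_0,h(x_0,y),y),\qquad \mathcal N=\{(x_0,h(x_0,\bar y)):x_0\in B\}. \tag{3.4}
$$

The tangent space of $\mathcal N$ at $\bar x$ is $\ker H$. The critical points of $L(\cdot,y)$ near $\bar x$ correspond to those of $\psi(\cdot,y)$. Also, $\nabla_y\psi(x_0,y)=g(x_0,h(x_0,y))$.

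**Lemma 2.** *Assume (MB). Then $\mathcal N$ is the critical set of $L(\cdot,\bar y)$ near $\bar x$, and*

$$
J_y^*\big(g(x)-g(\bar x)\big)=0\qquad\forall\,x\in\mathcal N. \tag{3.5}
$$

*Proof.* Let $\nu=\dim\ker H$ and let $b'$ be near $b$. The Hessian of $L(\cdot,y(b'))$ at $x(b')$ has nullity $\nu$. By (MB), a $\nu$-dimensional manifold of critical points passes through $x(b')$. It lies in the $\nu$-dimensional graph of $h(\cdot,y(b'))$, so it is open in that graph.

Thus $\nabla_{x_0}\psi(\cdot,y(b'))$ vanishes on a nonempty open subset of $B$, and by analyticity on all of $B$. Taking $b'=b$ proves the first claim. We also obtain

$$
\psi(x_0,y(b'))=\psi(0,y(b'))\qquad\forall\,x_0\in B .
$$

Differentiating in $b'$ at $b$ gives (3.5). ∎

### 3.3 The characterization of generic calmness

**Theorem 1.** *Assume (MB), let $b\notin\mathcal E$, and let $(\bar x,\bar y)$ be any KKT point of (1.1). Then:*

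*(i) $\mathcal S_{\rm KKT}$ is calm at $(\bar x,\bar y)$, and $\bar y$ is the only multiplier at $\bar x$.*

*(ii) Near $(\bar x,\bar y)$, the KKT set is $S\times\{\bar y\}$, where $S=\{x\in\mathcal N:g(x)-b\in Q\}$. The objective $F$ is constant on $S$.*

*(iii) Near $\bar x$, analytic coordinates carry $S$ onto a polyhedral cone. The relative interior of this cone corresponds to $g(x)-b\in\operatorname{ri}Q$. The tangent cone of $S$ at $\bar x$ is $\{\xi\in\ker H:G\xi\in\mathcal K\}$.*

*Proof.* **Step 1: the multiplier.** Let $(x,y)\in\mathcal S_{\rm KKT}(a,\beta)$ and $z=g(x)-b-\beta$. Put

$$
\hat x=(x_0,h(x_0,\bar y))\in\mathcal N,\qquad \xi=x-\hat x\in\operatorname{range}H,\qquad e=\|\xi\|+\|y-\bar y\|.
$$

By Lemma 2, $\nabla_xL(\hat x,\bar y)=0$. Hence, as $(x,y,\beta)\to(\bar x,\bar y,0)$,

$$
a=H\xi+G^*(y-\bar y)+o(e),\qquad g(x)-g(\hat x)=G\xi+o(e). \tag{3.6}
$$

Since $g(x)-g(\bar x)=z-\bar z+\beta$, the identities (3.5) and (3.2) give

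$$
J_y^*G\xi=J_y^*\big(g(x)-g(\bar x)\big)+o(e)=J_z^*(y-\bar y)+J_y^*\beta+o(e).
$$

Now apply $J_x^*$ to the first equation of (3.6) and use $J_x^*H=-J_y^*G$. We obtain

$$
J_x^*a+J_y^*\beta=(GJ_x-J_z)^*(y-\bar y)+o(e)=y-\bar y+o(e).
$$

As $H$ is invertible on its range, (3.6) also gives $\|\xi\|\le c(\|a\|+\|y-\bar y\|)+o(e)$. Therefore, on a small neighborhood,

$$
\|x-\hat x\|+\|y-\bar y\|\le c_1(\|a\|+\|\beta\|). \tag{3.7}
$$

With $(a,\beta)=0$, this shows that the local KKT set is $S\times\{\bar y\}$. The multipliers at $\bar x$ form a convex set in which $\bar y$ is isolated, so $\bar y$ is unique. On $S$ we have $F=L(\cdot,\bar y)-\langle\bar y,b\rangle-\theta^*(\bar y)$, and $L(\cdot,\bar y)$ is constant on $\mathcal N$. This proves (ii).

**Step 2: the set $S$.** Let $\mathcal V=\ker J_y=\ker J_y^*$. By (3.5), $g(\mathcal N)-g(\bar x)\subset\mathcal V$. By (3.2) with $y=\bar y$, we also have $\mathcal K\subset\mathcal V$.

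For $\delta\in\mathcal V$, (3.1) gives $J_x\delta\in\ker H$, and Lemma 1 gives $J_z\delta\in\mathcal K_0$. Since $\delta=GJ_x\delta-J_z\delta$, it follows that

$$
G(\ker H)+\mathcal K_0=\mathcal V .
$$

Let $\mathcal V_1=\mathcal V\cap\mathcal K_0^\perp$ and $\mathcal K_1=\mathcal K\cap\mathcal V_1$, so that $\mathcal K=\mathcal K_0+\mathcal K_1$. Define $\Theta:\mathcal N\to\mathcal V_1$ by projecting $g(x)-g(\bar x)$ orthogonally onto $\mathcal V_1$. The last display says that $\Theta$ is a submersion at $\bar x$.

Because $Q-\bar z$ agrees with $\mathcal K$ near the origin, $S=\Theta^{-1}(\mathcal K_1)$ near $\bar x$. In coordinates in which $\Theta$ is a linear projection, $S$ becomes $\mathcal K_1\times\mathbb R^l$ for some $l\ge0$. This proves (iii), and shows that

$$
\operatorname{dist}(\hat x,S)\le c_2\operatorname{dist}(\Theta(\hat x),\mathcal K_1)\le c_2\operatorname{dist}(g(\hat x)-b,Q).
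$$

**Step 3: calmness.** The last distance is at most

$$
\|g(\hat x)-g(x)\|+\|\beta\|+\operatorname{dist}(z,Q).
$$

By (3.7) and the bound $\operatorname{dist}(z,Q)\le c\|y-\bar y\|$, this is $O(\|a\|+\|\beta\|)$. Together with (3.7), this proves (2.1). ∎

Condition (MB) cannot be weakened.

**Theorem 2.** *For given $\mathcal M$, $f$ and $g$, the following statements are equivalent:*

*(i) Condition (MB) holds.*

*(ii) For every convex PLQ function $\theta$ and all $b$ outside a proper algebraic set, $\mathcal S_{\rm KKT}$ is calm at every KKT point.*

*(iii) For every linear $\theta$, there is some $b$ for which $\mathcal S_{\rm KKT}$ is calm at every KKT point.*

*Proof.* Theorem 1 gives (i)⇒(ii), and (ii)⇒(iii) is clear.

Assume (iii). Let $\bar x$ be a critical point of $L(\cdot,\bar y)$, and take $\theta=\langle\bar y,\cdot\rangle$. Calmness then says that the distance from $x$ to the critical set is at most $\kappa\|\nabla_xL(x,\bar y)\|$ near $\bar x$.

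Write $\psi=\psi(\cdot,\bar y)$ for the function in (3.4), whose definition does not use (MB). For every small $x_0$ there is a critical point $x_0'$ of $\psi$ with $\|x_0-x_0'\|\le\kappa\|\nabla\psi(x_0)\|$. Since $\nabla^2\psi(0)=0$, the gradient of $\psi$ is $1/(2\kappa)$-Lipschitz near $0$. Hence

$$
\|\nabla\psi(x_0)\|\le\frac{\|x_0-x_0'\|}{2\kappa}\le\frac12\|\nabla\psi(x_0)\|.
$$

So $\nabla\psi$ vanishes near $0$, and the local critical set is $\mathcal N$, which has dimension $\dim\ker H$. ∎

The last argument is a form of the known link between gradient inequalities and the Morse–Bott property [8, 14]. We now recover the conditions of [1].

**Corollary 1.** *In the setting of Theorem 1, let $\theta$ be polyhedral. Suppose that $(\bar x,\bar y)$ is an isolated KKT point, which is the case if $\bar x$ is a strict local minimizer. Then $\bar y\in\operatorname{ri}\partial\theta(\bar z)$, the M-SRCQ holds, and $\mathcal S_{\rm KKT}$ has an analytic single-valued localization. In particular, it is robustly isolated calm. If $\bar x$ is a local minimizer, then the M-SOSC holds as well.*

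*Proof.* A strict local minimizer is isolated in $S$, because $F$ is constant on $S$. If $\bar x$ is isolated in $S$, then $\mathcal K_1=\{0\}$ in Step 2 above, so $\mathcal K$ is a subspace.

For polyhedral $\theta$ and small $d$, we have $y\in\partial\theta(\bar z+d)$ if and only if $y\in\partial\theta(\bar z)$ and $d$ is normal to $\partial\theta(\bar z)$ at $y$. Thus $\mathcal K$ is the normal cone to $\partial\theta(\bar z)$ at $\bar y$. As it is a subspace, $\bar y\in\operatorname{ri}\partial\theta(\bar z)$, and $\operatorname{gph}\partial\theta$ agrees locally with $(\bar z+\mathcal K)\times(\bar y+\mathcal K^\perp)$.

On this affine set, the perturbed KKT conditions form the square analytic system

$$
(\nabla_xL(x,y),\ g(x)-b-z)=(a,\beta).
$$

Isolated calmness makes its derivative injective, hence invertible. The inverse function theorem gives the localization, and surjectivity gives the M-SRCQ.

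If $\xi\in\mathcal C$ and $H\xi\perp\mathcal C$, then $H\xi+G^*\eta=0$ for some $\eta\in\mathcal K^\perp$, so $\xi=0$ by injectivity. Hence $H$ is nonsingular on $\mathcal C$. Near $\bar x$, the set $\{x:g(x)-b\in\bar z+\mathcal K\}$ is a manifold with tangent space $\mathcal C$, on which $F=L(\cdot,\bar y)+\text{const}$. At a local minimizer $H$ is therefore positive semidefinite on $\mathcal C$, and so positive definite. ∎

**Corollary 2.** *In the setting of Theorem 1, let $\theta$ be finite. Then $F(x)-F(\bar x)\le c\operatorname{dist}(0,\partial F(x))^2$ near $\bar x$. That is, $F$ has Kurdyka–Łojasiewicz exponent $1/2$ at every stationary point.*

*Proof.* The subgradients of $F$ are $a=\nabla_xL(x,y)$ with $y\in\partial\theta(g(x)-b)$. It suffices to treat small $a$. Then $y$ is near $\bar y$, since $\partial\theta$ is locally bounded with closed graph and $\bar y$ is unique. By (2.1), there is $x'\in S$ with $\|x-x'\|\le\kappa\|a\|$. Convexity of $\theta$ and Taylor's formula give

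$$
F(x)-F(\bar x)=F(x)-F(x')\le L(x,y)-L(x',y)=O(\|a\|^2).\qquad∎
$$

**Remark 1.** The PLQ assumption cannot be replaced by the $\mathcal C^2$-cone reducibility used in [1]. Take $\mathcal M=\mathbb R^2$, $f(x)=x_2$ and $g(x)=x$, and let $\theta$ be the indicator function of $\{z_2\ge z_1^4\}$. All Lagrangians are linear, so (MB) holds. For every $b$, the only stationary point is $x=b$. The tilt $a=(a_1,0)$ moves it by at least $|a_1/4|^{1/3}$, so calmness fails.

## 4 Riemannian augmented Lagrangian method

Let $\theta^\rho(u)=\min_z\{\theta(z)+\frac\rho2\|u-z\|^2\}$. The augmented Lagrangian and the KKT residual are

$$
L_\rho(x,y)=f(x)+\theta^\rho\big(g(x)-b+y/\rho\big),
$$

$$
R(x,y)=\|\operatorname{grad}_xL(x,y)\|+\|g(x)-b-\operatorname{prox}_\theta(g(x)-b+y)\| .
$$

We consider the method of [1, 19] in the phase where its multiplier safeguard is inactive.

**Algorithm 1 (Riemannian ALM).** Given $(x^k,y^k)$, a penalty $\rho_k>0$ and a tolerance $\epsilon_k\ge0$:

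1. Find $x^{k+1}\in\mathcal M$ with $\|\operatorname{grad}_xL_{\rho_k}(x^{k+1},y^k)\|\le\epsilon_k$.
2. Set $y^{k+1}=\nabla\theta^{\rho_k}\big(g(x^{k+1})-b+y^k/\rho_k\big)$.

**Theorem 3.** *In the setting of Theorem 1, put $D_k=\operatorname{dist}(x^k,S)+\|y^k-\bar y\|$. There are constants $c,\bar\rho$ and a neighborhood $\mathcal U$ of $(\bar x,\bar y)$ with the following property. If $\rho_k\ge\bar\rho$, $\epsilon_k\le R(x^k,y^k)/\rho_k$, and the iterates $k$ and $k+1$ lie in $\mathcal U$, then*

$$
D_{k+1}\le\frac{c}{\rho_k}D_k. \tag{4.1}
$$

*In particular, (4.1) eventually holds along every run that converges to $(\bar x,\bar y)$ with such penalties and tolerances.*

*Proof.* Let $\beta=(y^{k+1}-y^k)/\rho_k$. The update gives

$$
y^{k+1}\in\partial\theta(g(x^{k+1})-b-\beta),\qquad \|\operatorname{grad}_xL(x^{k+1},y^{k+1})\|\le\epsilon_k .
$$

For small $\mathcal U$ and $\bar\rho\ge1$, Theorem 1 applies. After enlarging $\kappa$, it yields

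$$
D_{k+1}\le\kappa\big(\epsilon_k+(D_{k+1}+D_k)/\rho_k\big).
$$

The residual $R$ is locally Lipschitz and vanishes on $S\times\{\bar y\}$, so $R(x^k,y^k)\le c_1D_k$. Take $\bar\rho=\max\{1,2\kappa\}$ and $c=2\kappa(c_1+1)$. ∎

**Remark 2.** For bounded penalties, the rule $\epsilon_k=o(R(x^k,y^k))$ of [1] eventually implies our tolerance condition. Theorem 3 gives a rate at all KKT points, including nonisolated ones and saddle points, but does not assert that a given run converges. At strict local minimizers with polyhedral $\theta$, Corollary 1 supplies the hypotheses of the convergence theorem in [1, Section 4].

## 5 Applications

### 5.1 Quadratic and low rank problems

**Proposition 1.** *Condition (MB) holds in each of the following cases:*

*(i) $\mathcal M=\mathbb R^d$, and $f,g$ have degree at most two.*

*(ii) $\mathcal M$ is $Fr(m,n,r)$ or the manifold of positive semidefinite matrices of rank $r$, and $f,g$ are affine.*

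*Proof.* The critical set of a polynomial of degree at most two is empty or a translate of the kernel of its Hessian. This proves (i).

For (ii), the maps $(U,V)\mapsto UV^\top$ and $U\mapsto UU^\top$ are surjective submersions from open sets of full rank factors onto the two manifolds. They pull affine functions back to polynomials of degree at most two. A function is Morse–Bott if and only if its pullback by a surjective submersion is, because a submersion is locally a projection. ∎

For example, every quadratically constrained quadratic program, with any fixed objective, has a calm KKT mapping at all KKT points for almost all right-hand sides. The same holds for rank-constrained recovery with any linear measurements and the least squares, Huber, $\ell_1$ or $\ell_\infty$ loss.

### 5.2 Robust matrix completion with generic data

Since the loss in (1.2) is finite, every local minimizer is stationary. Theorem 1, Corollaries 1 and 2, and Proposition 1 give the following result.

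**Theorem 4.** *For every $m,n,r$ and $\Omega$, there is a proper algebraic set $\mathcal E\subset\mathbb R^\Omega$ such that the following statements hold for (1.2) whenever $P_\Omega A\notin\mathcal E$.*

*(i) At every stationary point, the multiplier is unique, $\mathcal S_{\rm KKT}$ is calm, the Kurdyka–Łojasiewicz exponent is $1/2$, and Theorem 3 applies.*

*(ii) At every strict local minimizer, the M-SRCQ and the M-SOSC hold, and $\mathcal S_{\rm KKT}$ is robustly isolated calm.*

The theorem applies with probability one when the observed entries carry noise with a joint density, however small. The word "strict" cannot be deleted for general $\Omega$. If a row has fewer than $r$ observed entries, its factor can be moved without changing $P_\Omega X$, so no local minimizer is strict. In rank one, it can be deleted under the natural assumption on $\Omega$.

**Theorem 5.** *Let $r=1$, and suppose that the bipartite graph on all rows and columns with edge set $\Omega$ is connected. Then, for $P_\Omega A$ outside a proper algebraic set, every local minimizer of (1.2) satisfies the M-SRCQ and the M-SOSC. In particular, it is strict, and $\mathcal S_{\rm KKT}$ is robustly isolated calm there.*

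*Proof.* Choose the strata of Section 3.1 compatible with the sets $\{X:Xc=0\}$, $c\in\{0,\pm1\}^n$. Also exclude data with a zero observed entry. By Corollary 1, it suffices to show that every local minimizer is isolated in its set $S$. Suppose that one is not.

Since $F$ is constant on $S$, the nearby points of $S$ are local minimizers. By Theorem 1(iii), we may pass to one, $X=uv^\top$, with $P_\Omega(X-A)\in\operatorname{ri}Q$ and at which $S$ is a manifold of positive dimension. Let $y$ be its multiplier, extended by zero outside $\Omega$. Then

$$
I:=\{ij\in\Omega:X_{ij}=A_{ij}\}=\{ij\in\Omega:|y_{ij}|<1\}.
$$

The critical cone is the subspace $\mathcal C=\{\Delta\in T_X\mathcal M:\Delta_I=0\}$, and $T_XS=\mathcal C\cap\ker H$. For tangent vectors $\Delta=pv^\top+uq^\top$ and $\Delta'=p'v^\top+uq'^\top$,

$$
\langle H\Delta,\Delta'\rangle=p^\top yq'+p'^\top yq. \tag{5.1}
$$

**Step 1: a consequence of genericity.** The range of $J_y$ is supported on $I$, and the range of $J_z$ vanishes on $I$. We claim that

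$$
\Delta\in\mathcal C,\quad H\Delta-\ell\perp\mathcal C,\quad J_x^*\ell=0\quad\Longrightarrow\quad H\Delta=\ell. \tag{5.2}
$$

Indeed, $H\Delta-\ell=G^*\eta$ for some $\eta$ supported on $I$. Apply $J_x^*$ and use (3.1). The left side becomes $-J_y^*G\Delta=0$, and the right side becomes $\eta+J_z^*\eta=\eta$. So $\eta=0$.

By (3.1), the constraints $X_I=A_I$ have independent derivatives. Local minimality thus makes $H$ positive semidefinite on $\mathcal C$. Taking $\ell=0$ in (5.2), we find that the kernel of $H$ restricted to $\mathcal C$ is $T_XS$, and that

$$
\Delta\in\mathcal C,\quad\langle H\Delta,\Delta\rangle=0\quad\Longrightarrow\quad H\Delta=0. \tag{5.3}
$$

If row $i$ had no entry in $I$, then (5.3) with $\Delta=e_iv^\top$ would make row $i$ of $y$ zero. But that row contains an observed entry, where $y=\pm1$. So every row, and likewise every column, meets $I$. Hence $u$ and $v$ have no zero entries.

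**Step 2: the flat directions form an algebra.** Let $\mathfrak F$ be the algebra of real functions on the rows and columns that are constant on the connected components of $I$. The elements of $\mathcal C$ are the matrices

$$
(\Delta_\phi)_{ij}=X_{ij}(\phi(i)-\phi(j)),\qquad\phi\in\mathfrak F .
$$

Put $w_{ij}=y_{ij}X_{ij}$. By (5.1), $H\Delta_\phi=0$ if and only if

$$
\text{(a)}\ \ \sum_jw_{ij}\phi(j)=0\ \ \forall\,i,\qquad\qquad\text{(b)}\ \ \sum_iw_{ij}\phi(i)=0\ \ \forall\,j .
$$

Either condition alone gives $\langle H\Delta_\phi,\Delta_\phi\rangle=-2\sum w_{ij}\phi(i)\phi(j)=0$. By (5.3), the two are therefore equivalent on $\mathfrak F$. Let $\mathfrak D\subset\mathfrak F$ be the space that they define. It contains the constants and, since $T_XS\ne\{0\}$, a nonconstant function.

For $\phi\in\mathfrak D$, take an analytic curve in $S$ with velocity $\Delta_\phi$. It can be written as

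$$
X_{ij}e^{\phi_t(i)-\phi_t(j)},\qquad\phi_t=t\phi+t^2\chi+O(t^3)\in\mathfrak F .
$$

All its points have the multiplier $y$, so $e^{-\phi_t}$ satisfies (a) and $e^{\phi_t}$ satisfies (b). The coefficients of $t^2$ show that $\frac12\phi^2-\chi$ and $\frac12\phi^2+\chi$ both belong to $\mathfrak D$. Hence $\phi^2\in\mathfrak D$.

Thus $\mathfrak D$ is an algebra. It consists of the functions that are constant on the classes of some partition with at least two classes.

**Step 3: a contradiction.** By connectedness, some observed entry has its column in a class $\mathcal P$ and its row $i$ outside $\mathcal P$. Set $c_j=y_{ij}$ for columns $j\in\mathcal P$, and $c_j=0$ otherwise. No entry of $I$ joins two classes, so $c\in\{0,\pm1\}^n$ and $c\ne0$. Condition (a) for the indicator of $\mathcal P$ gives $c^\top v=0$, that is, $Xc=0$.

Define $\ell\in T_X\mathcal M$ by

$$
\langle\ell,pv^\top+uq^\top\rangle=c^\top q ,
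$$

which is well defined because $c^\top v=0$. The whole stratum lies in $\{X:Xc=0\}$, so $J_x^*\ell=0$. For $\phi\in\mathfrak D$ we have $\langle\ell,\Delta_\phi\rangle=-\phi(\mathcal P)\,c^\top v=0$. So $\ell$ is orthogonal to the kernel of $H$ restricted to $\mathcal C$.

Consequently there is $\Delta=pv^\top+uq^\top\in\mathcal C$ with $H\Delta-\ell\perp\mathcal C$. By (5.2), $H\Delta=\ell$, which by (5.1) means $yq=0$ and $y^\top p=c$. Then $\langle H\Delta,\Delta\rangle=0$, so $H\Delta=0$ by (5.3). This gives $c=0$, a contradiction. ∎

### 5.3 Robust matrix completion with exact inliers

The random experiments of [1] use data that are exactly of low rank outside the outliers. Such data are not generic in $\mathbb R^\Omega$, and here isolated calmness is out of reach.

Write $\Omega=I\sqcup O$ for the inliers and outliers, and fix signs $s\in\{\pm1\}^O$. Let $X^*=UV^\top$ and $T=T_{X^*}\mathcal M$. Let $A$ satisfy $A_I=X^*_I$ and $\operatorname{sgn}(X^*-A)_O=s$.

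**Proposition 2.** *For almost all $(U,V)$, the following holds for all $I$, $O$, $s$ and all such $A$. If $X^*$ is stationary for (1.2), then its multipliers form a polytope of dimension $|I|-\dim P_IT$. Hence:*

*(i) If $|I|>r(m+n-r)$, then the M-SRCQ and isolated calmness fail at $X^*$ for every multiplier.*

*(ii) If $P_\Omega$ is injective on $T$, then the critical cone is $\{0\}$, so the M-SOSC holds.*

*Proof.* There are finitely many triples $(I,O,s)$, so fix one. Let

$$
\Phi(d)=\|d_I\|_1+\langle s,d_O\rangle,\qquad d\in P_\Omega T .
$$

By the minimax theorem, $X^*$ is stationary if and only if $\Phi\ge0$ on $P_\Omega T$.

Call a nonzero vector of $P_\Omega T$ *elementary* if its support is minimal. There are finitely many up to scaling. Every vector of the subspace is a sum of elementary vectors lying in its own closed orthant [16], and $\Phi$ is linear on each orthant.

Scale the rows of $U$ by $\alpha_i>0$ and the rows of $V$ by $\gamma_j>0$. The elementary vectors $d$ become $(\alpha_i\gamma_jd_{ij})$, on which $\Phi$ is a nonzero polynomial in $(\alpha,\gamma)$. So for almost all $(\alpha,\gamma)$, the function $\Phi$ vanishes at no elementary vector. By Fubini's theorem, the same is true for almost all $(U,V)$.

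For such factors, stationarity forces $\Phi>0$ on $P_\Omega T\setminus\{0\}$, which proves (ii). By compactness, $\Phi(d)\ge\eta\|d_I\|_1$ for some $\eta\in(0,1)$. The minimax theorem then gives a multiplier with $\|y_I\|_\infty\le1-\eta$. The multiplier set therefore has the dimension of $\{y\in\mathbb R^I:y\perp P_IT\}$, which is $|I|-\dim P_IT$. If this is positive, no multiplier is isolated, which proves (i). ∎

With 3% outliers, as in [1], case (i) applies as soon as the oversampling rate exceeds $1/0.97$. The hypotheses of [1] then fail at the ground truth almost surely. In case (ii), local linear convergence is instead covered by [12], which allows nonunique multipliers.

## 6 Conclusion

For analytic semialgebraic problems, generic data alone give a calm KKT solution mapping for all convex PLQ losses exactly when all Lagrangians are Morse–Bott. For robust matrix completion with generic data, this verifies the M-SRCQ and the M-SOSC at every strict local minimizer. It also extends the rate $c/\rho$ to runs converging to any KKT point, under the conditions of Theorem 3. Problem (1.3), Remark 1 and Proposition 2 show that the conclusions can fail without (MB), without the PLQ structure, and without generic data, respectively.

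One question is left open. For $r\ge2$ and full observation, we do not know whether every local minimizer of (1.2) is strict for almost every $A$. By Theorem 1, the only possible obstruction is a manifold with corners of local minimizers that share one multiplier. Theorem 5 excludes this only in rank one.
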